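\documentclass[12pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{\mathbb{E}}

\title{Task Bundling When the Buyer Can Adapt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A buyer tests an expert of high or low accuracy on projects of $n$ tasks and learns only whether each project passes. An outside provider of known accuracy does the tasks that the expert does not. We let the buyer divide the expert's workload in any way and choose each project after seeing the earlier verdicts. When the workload fills exactly $m\geq2$ projects, giving the expert whole projects Blackwell dominates every such plan if and only if the provider's accuracy is at most the smaller of two explicit cutoffs. Neither depends on $m$. The first is the cutoff of Korotkova and Lukyanov, which tends to the high accuracy as $n$ grows. The second tends to the midpoint of the two accuracies. At any provider accuracy strictly between these limits, and for all large $n$, bundling dominates every plan fixed in advance, yet some buyer strictly prefers to adapt. We also find the exact cutoff up to which information increases in the majorization order on assignments.
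\end{abstract}

\section{Introduction}\label{sec:intro}

A contractor has agreed to convert twenty records as a trial. Orders contain ten records, and the buyer is told only whether an order is free of errors. She can give the contractor two whole orders. She can also give it two records in the first order, fill the order through an outside provider, and wait for the verdict before dividing the other eighteen. When can she ignore all these options and simply bundle?

\citet{KL2026} answer this question for one alternative to bundling. The contractor's accuracy is either $h$ or $\ell<h$, the provider's is $r$, and an order has $n$ records. One bundled order Blackwell dominates $n$ orders with one contractor record each exactly when $r$ is at most a cutoff $\widehat r_n$. This cutoff approaches $h$ in large orders. Their comparison thus suggests that a buyer with large orders should bundle unless the provider is about as accurate as a good contractor.

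We allow every division of the work, including divisions that respond to the verdicts. If the trial contains work for one whole order, $\widehat r_n$ is still the cutoff. Our main result, Proposition~\ref{prop:sequential}, shows that with work for two or more whole orders exactly one further condition is needed. Bundling dominates every plan if and only if $r\leq\widehat r_n$ and
\begin{equation}
r\leq\widetilde r_n:=\frac{h\sqrt{1-\ell^n}+\ell\sqrt{1-h^n}}{\sqrt{1-\ell^n}+\sqrt{1-h^n}}.
\label{eq:tilde}
\end{equation}
The set of plans grows rapidly with the length of the trial, but two of them decide the comparison at every such length.

In large orders $\widetilde r_n$ approaches $(h+\ell)/2$. Why does the midpoint matter? We exhibit a two-stage plan that renews the contract slightly less often than a bundled trial would. At contractor accuracy $q$ the shortfall is proportional to $q^n(q-r)^2$. When the provider resembles the good contractor much more than the bad one, the second factor places this shortfall mainly on the bad one. A suitably demanding buyer gains.

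In large orders this gain requires adaptation. For any $r<h$ and all sufficiently large $n$, bundling dominates every division chosen in advance, however many whole orders the workload fills. We also ask when a single step toward bundling helps. Moving a record to an order in which the contractor already has at least as many is always a Blackwell improvement up to a third cutoff, which lies above the midpoint and converges to it. All our results concern two competence levels.

\section{Related literature}\label{sec:literature}

The model is that of \citet{KL2026}. Their buyer gives the expert either one task in a project or all of them, and commits before any verdict arrives. Because a single bundled project has two outcomes, they can establish dominance by comparing extreme likelihood ratios, an instance of the criterion of \citet{Wu2023}. We use the same argument when the workload fills one project. Two bundled projects have a third posterior, reached after one pass and one failure. The new condition \eqref{eq:tilde} comes from the buyer who is indifferent at that posterior.

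\citet{BradtKarlin1956} study the sequential choice of experiments about two hypotheses. \citet{DeGroot1962} shows that, with a given number of observations, an experiment that is sufficient for all the others can be used at every stage. Our backward induction follows this tradition. Our buyer's budget is in tasks, however, and projects use it up at different rates. The hard case is the one in which two small projects are incomparable with the project obtained by merging them, although whole projects dominate every plan.

In \citet{HardwickPageStout1998} a statistician chooses sequentially between testing one component and testing a series system of identical components. The aim is to estimate their common reliability with a small mean squared error. Our buyer can choose any number of components up to $n$, must complete the system with outside ones, and wants a plan that is best for every decision.

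\citet{MPST2021} show that with two states R\'enyi divergences generically determine dominance between large samples of fixed size. \citet{LiLiu2026} let the decision maker choose when to stop sampling a given experiment. Under a large budget on the expected sample size, Kullback--Leibler divergences generically determine the ranking. Here the buyer chooses among experiments, her budget must hold after every history, and the main comparison is exact in short trials.

\section{Plans and project outcomes}\label{sec:model}

A project consists of $n\geq2$ tasks and passes if all are done correctly. The expert's accuracy $q$ is either $h$ or $\ell$, where $0<\ell<h<1$. The provider's accuracy is a known $r\in(0,1]$. Given $q$, all task outcomes are independent. A project has \emph{size} $k\in\{1,\ldots,n\}$ if the expert does $k$ of its tasks. It then passes with probability $q^kr^{n-k}$. A project of size $n$ is \emph{bundled}.

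A \emph{plan} with workload $w$ chooses the size of each project, or stops, as a function of the earlier verdicts. The sizes must total at most $w$ after every history. The plan's report is the full history. A \emph{fixed plan} is a list of sizes $\lambda=(\lambda_1,\ldots,\lambda_L)$ chosen in advance. We write $\B^m$ for the list of $m$ bundled projects. Plans are compared only by the information they provide, so we leave fees aside.

One plan \emph{dominates} another if a randomized rule that does not depend on $q$ turns its report into the other's. Renewal decisions are enough to test this. Suppose the buyer has prior $\mu\in(0,1)$ on $h$ and an incumbent of accuracy $\sigma\in(\ell,h)$. If she renews with probability $g_h$ under high accuracy and $g_\ell$ under low accuracy, her gain in expected accuracy is proportional to
\[
g_h-tg_\ell,\qquad\text{where}\quad t=\frac{(1-\mu)(\sigma-\ell)}{\mu(h-\sigma)}.
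\]
She does best by renewing when the likelihood ratio of the report is at least the \emph{threshold} $t$. Her value from a plan $A$ with reports $y$ is therefore
\[
D_A(t)=\sum_y\bigl[\Pr(y\mid h)-t\Pr(y\mid\ell)\bigr]_+ .
\]
With two states, $A$ dominates $A'$ if and only if $D_A(t)\geq D_{A'}(t)$ for every $t>0$ \citep{Blackwell1953}. Drawing a plan at random averages these values, so our results also cover randomized plans.

Put $R=h/\ell$. A pass at size $k$ has likelihood ratio $R^k$. A bundled failure has likelihood ratio
\[
d_n=\frac{1-h^n}{1-\ell^n}.
\]
The ratio after $n$ failures at size one is at least $d_n$ if and only if
\begin{equation}
r\leq\widehat r_n:=\left(\frac{1-d_n^{1/n}}{h-\ell d_n^{1/n}}\right)^{1/(n-1)}.
\label{eq:hat}
\end{equation}
\citet[Proposition~2 and Corollary~1]{KL2026} show that one bundled project dominates $n$ projects of size one exactly under \eqref{eq:hat}, that $\widehat r_n<h$, and that $\widehat r_n\to h$ as $n\to\infty$.

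\section{When is bundling the best plan?}\label{sec:ranking}

\subsection{Moving one task}\label{sec:transfer}

Take two fixed plans with the same total size, sort each in decreasing order, and pad the shorter with zeros. The first \emph{majorizes} the second if each of its partial sums is at least as large. Equivalently, the first can be reached from the second by repeatedly moving one of the expert's tasks from a project to another of at least the same size \citep[Chapter~5]{MOA2011}.

\begin{proposition}\label{prop:transfer}
The equation
\begin{equation}
\frac{h-r}{1-hr^{n-1}}=\frac{r-\ell}{1-\ell r^{n-1}}
\label{eq:star}
\end{equation}
has a unique solution $r_n^*$ in $(0,1)$, and $(h+\ell)/2<r_n^*<h$. With two competence levels the following are equivalent.
\begin{enumerate}
\item[(a)] $r\leq r_n^*$.
\item[(b)] Every fixed plan dominates each fixed plan that it majorizes.
\item[(c)] For every workload $w$, the fixed plan with $\lfloor w/n\rfloor$ bundled projects and any remaining tasks in one further project dominates every plan with workload $w$.
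\end{enumerate}
\end{proposition}

Suppose the provider's accuracy lies between the two possible accuracies of the expert. Concentrating the expert's tasks then makes it less likely that the two projects involved both fail, under either type. What matters is whether the double failures that disappear belong mainly to the good expert. This is least so when two projects of size one are merged, and \eqref{eq:star} is the boundary for that merger.

Above $r_n^*$ we can no longer reach the bundled plan by an arbitrary sequence of improving steps. It may nevertheless dominate every alternative.

\subsection{Choosing each project after the last verdict}\label{sec:sequential}

\begin{proposition}\label{prop:sequential}
Suppose competence has two levels, and let $\widetilde r_n$ and $\widehat r_n$ be given by \eqref{eq:tilde} and \eqref{eq:hat}.
\begin{enumerate}
\item[(a)] One bundled project dominates every plan with workload $n$ if and only if $r\leq\widehat r_n$.
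\item[(b)] For each integer $m\geq2$, the plan $\B^m$ dominates every plan with workload $mn$ if and only if
\[
r\leq\min\{\widehat r_n,\widetilde r_n\}.
\]
\item[(c)] Under the inequality in (b), for every workload $w\geq n$ and every renewal threshold, some optimal plan begins with a bundled project.
\end{enumerate}
\end{proposition}

To see where the second cutoff comes from, take $m=2$ and a buyer with threshold $t=R^nd_n$. One bundled pass and one bundled failure leave her indifferent. Under $\B^2$ she might as well follow the first verdict, so her value is $h^n-t\ell^n$. Half of the workload is of no use to her.

She can spend some of it as follows. She starts with a project of size two. If it fails, she orders a bundled project and renews if that passes. If it passes, she orders two projects of size $n-1$ and renews if either passes. No history uses more than $2n$ tasks. At accuracy $q$ she renews with probability
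\begin{align}
&(1-q^2r^{n-2})q^n+q^2r^{n-2}\bigl[1-(1-q^{n-1}r)^2\bigr]\notag\\
&\qquad=q^n+r^nq^n(1-q^n)-r^{n-2}q^n(q-r)^2.
\label{eq:two-stage}
\end{align}
The first term on the right is her renewal probability under bundling. The second has likelihood ratio exactly $t$ and is worth nothing to her. The third gives her a gain over $\B^2$ of
\begin{equation}
r^{n-2}h^n\bigl[d_n(r-\ell)^2-(h-r)^2\bigr].
\label{eq:gain}
\end{equation}
For $\ell<r<h$ this is positive exactly when $r>\widetilde r_n$.

The substance of Proposition~\ref{prop:sequential} is that no other plan imposes a further restriction. Backward induction reduces the problem to workloads between $n$ and $2n$. For a buyer with a low threshold, the only remaining competitors are fixed plans in which any pass leads to renewal. We show that each such plan can either be shortened by a merger or be bounded using \eqref{eq:hat}. Plans shortened to two projects are bounded using \eqref{eq:tilde}. A buyer with a high threshold either gives up after a first failure or renews a bad expert at least as often as one bundled verdict would. In neither case can she gain.

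\subsection{Plans fixed in advance}\label{sec:fixed}

The plan behind \eqref{eq:two-stage} uses intermediate sizes, and it responds to a verdict. In large projects intermediate sizes alone achieve nothing.

\begin{proposition}\label{prop:fixed}
Suppose competence has two levels, and fix $\ell$, $h$ and $r<h$. There is an $n_0$ such that, for all $n\geq n_0$ and all $m\geq1$, the plan $\B^m$ dominates every fixed plan with workload $mn$.
\end{proposition}

The bound $n_0$ does not depend on the length of the trial. The reason is that any fixed plan using the whole workload breaks into groups of at most $n$ projects, each with a total size divisible by $n$.

\begin{corollary}\label{cor:cutoffs}
For every $n\geq2$,
\[
\frac{h+\ell}{2}<r_n^*\leq\min\{\widehat r_n,\widetilde r_n\},
\]
and both $r_n^*$ and $\widetilde r_n$ converge to $(h+\ell)/2$. Fix $r$ with $(h+\ell)/2<r<h$. For all sufficiently large $n$ and every workload $mn$ with $m\geq2$, bundling dominates every fixed plan, and some renewal buyer strictly prefers an adaptive plan to all fixed plans.
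\end{corollary}

\section{Comparing the cutoffs}\label{sec:example}

Table~\ref{tab:cutoffs} uses the accuracies in the example of \citet{KL2026}. With two tasks per project there are no intermediate sizes, and the cutoffs coincide. They move apart as projects grow.

\begin{table}[htbp]
\centering
\caption{The highest provider accuracy at which each comparison holds}
\label{tab:cutoffs}
\small
\begin{tabular}{@{}lcccccc@{}}
\toprule
Tasks per project $n$ & $2$ & $3$ & $6$ & $10$ & $20$ & Limit\\
\midrule
Bundling is best at workload $n$ & 0.642 & 0.639 & 0.650 & 0.672 & 0.709 & 0.8\\
Bundling is best at $2n,3n,\ldots$ & 0.642 & 0.632 & 0.615 & 0.606 & 0.601 & 0.6\\
Every step toward bundling helps & 0.642 & 0.620 & 0.603 & 0.600 & 0.600 & 0.6\\
\bottomrule
\end{tabular}

\smallskip
\begin{minipage}{0.94\linewidth}
\footnotesize\emph{Notes.} $h=4/5$ and $\ell=2/5$. The rows give $\widehat r_n$, $\min\{\widehat r_n,\widetilde r_n\}$ and $r_n^*$, rounded to three decimals.
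\end{minipage}
\end{table}

Return to the trial of twenty records in orders of ten. At $r=3/5$ every buyer can bundle without loss. At $r=2/3$ one bundled order still dominates every plan for ten records, but two bundled orders do not dominate the two-stage plan for twenty. The gain in \eqref{eq:gain} is small when $n$ is large, and it accrues to a buyer who needs very strong evidence to renew. It marks the point at which the advice to bundle starts to depend on the decision.

In the table the smaller cutoff is $\widetilde r_n$. This need not hold when both types are very accurate. With three tasks, for instance, $\widehat r_3<\widetilde r_3$ whenever $\ell^3\geq1/2$, as we verify at the end of the appendix. Neither condition in Proposition~\ref{prop:sequential}(b) can be dropped.

\section{Conclusion}\label{sec:conclusion}

With two competence levels and a workload of two or more whole projects, the case for bundling rests on two comparisons. One is with projects in which the expert does a single task. The other is with a plan that tries the expert on two tasks and, after a pass, gives it two nearly whole projects. If bundling survives both, it dominates every plan. It always does so when the provider's accuracy is at most the average of the two possible accuracies of the expert.

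For a buyer who must commit in advance our answer is less complete. Proposition~\ref{prop:fixed} covers large projects. We have not determined whether $r\leq\widehat r_n$ suffices against all fixed plans with workload $mn$ at every $n$.

\appendix
\section{Proofs}\label{app:proofs}

Write $c=r^n$, $a=h/r$, $b=\ell/r$ and $d=d_n$. A project of size $k$ passes with probability $cx^k$, where $x=a$ under high accuracy and $x=b$ under low accuracy. Note that $a/b=R$, $ca^n=h^n$ and $cb^n=\ell^n$. We allow a project of size zero, which is an uninformative draw. A failure at size $k$ has likelihood ratio $e^{-\psi(k)}$, where
\[
\psi(u)=\log\frac{1-cb^u}{1-ca^u}\geq0,\qquad 0\leq u\leq n
\]
(with $\psi(0)=0$). Thus $d=e^{-\psi(n)}$, and \eqref{eq:hat} says that $n\psi(1)\leq\psi(n)$.

A \emph{test} is a plan together with a renewal rule. We identify it with its renewal probability $g(x)$. For any function $g$ of $x$ put $[g]_t=g(a)-tg(b)$. For a fixed plan $\lambda$, renewing after at least one pass gives the test
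\[
O_\lambda(x)=1-\prod_i(1-cx^{\lambda_i}).
\]
Let $V_w(t)$ be the largest value of $[g]_t$ over tests with workload $w$. It is nonnegative, nonincreasing and convex in $t$. Define
\[
(T_kV)(t)=ca^k\,V(tR^{-k})+(1-ca^k)\,V(te^{\psi(k)}).
\]
The operators $T_k$ are monotone and commute, and $T_0$ is the identity. Since a verdict can be ignored, stopping early is never strictly better. Hence
\begin{equation}
V_0(t)=(1-t)_+,\qquad V_w=\max_{1\leq k\leq\min\{n,w\}}T_kV_{w-k}.
\label{eq:bellman}
\end{equation}
For a fixed plan, $D_\lambda=T_{\lambda_1}\cdots T_{\lambda_L}V_0$. In particular, dominance between fixed plans is preserved when the same projects are added to both.

Suppose that $\ell<r<h$, so $b<1<a$. Differentiating the series $\psi(u)=\sum_{v\geq1}c^v(a^{vu}-b^{vu})/v$ term by term gives $\psi'>0$ and $\psi'''>0$. Therefore
\[
\eta(u):=\frac{\psi(u)}{u}=\int_0^1\psi'(uz)\,dz
\]
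is convex on $(0,n]$. If also $r\leq\widehat r_n$, then $\eta(1)\leq\eta(n)$, and convexity gives
\begin{equation}
\psi(k)\leq\frac kn\,\psi(n)\qquad(k=1,\ldots,n).
\label{eq:linear}
\end{equation}
In that case the verdicts on any projects of total size at most $w$ have a joint likelihood ratio in $[d^{w/n},R^w]$.

\begin{lemma}\label{lem:transfer}
Let $0\leq s<j\leq i<k\leq n$ be integers with $i+j=k+s$. Suppose either that $r\leq\ell$, or that $\ell<r<h$ and
\begin{equation}
\left(\frac{a-1}{1-b}\right)^2\geq e^{-\psi(k)}.
\label{eq:pair}
\end{equation}
Then the fixed plan $(k,s)$ dominates $(i,j)$.
\end{lemma}

For $\ell<r<h$, condition \eqref{eq:pair} becomes weaker as $k$ rises. At $k=n$ it reads $h-r\geq\sqrt d\,(r-\ell)$, which is $r\leq\widetilde r_n$.

\begin{proof}
A pass has a higher likelihood ratio than a failure. Some optimal rule for $(i,j)$ therefore renews always, never, after two passes, after a pass on one specified project, or after at least one pass. The plan $(k,s)$ reproduces the first three rules exactly. For the fourth, let $u\in\{i,j\}$ be the specified size. Renew with probability $a^{u-k}<1$ after a pass at size $k$. This gives $g(a)=ca^u$ and $g(b)=cb^ka^{u-k}\leq cb^u$.

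For the last rule, direct expansion gives
\begin{equation}
O_{(k,s)}=O_{(i,j)}+\Delta,\qquad
\Delta(x)=cx^s(x^{i-s}-1)(x^{j-s}-1)\geq0.
\label{eq:delta}
\end{equation}
Suppose $b\geq1$. Then $a^u-1\geq R^u(b^u-1)\geq0$ for $u\geq0$, so $\Delta(a)\geq R^k\Delta(b)$. For $t\leq R^k$ it follows that $[O_{(i,j)}]_t\leq[O_{(k,s)}]_t$. Writing $O_{(i,j)}=cx^i+cx^j(1-cx^i)$ shows that $O_{(i,j)}(a)\leq R^iO_{(i,j)}(b)$, so $[O_{(i,j)}]_t\leq0$ for $t>R^k$.

Suppose instead $b<1$, and put $\tau=R^se^{-\psi(k)}$. For integers $u\geq1$ we have $(a^u-1)/(1-b^u)\geq(a-1)/(1-b)$. Thus \eqref{eq:pair} gives
\begin{equation}
\Delta(a)\geq\tau\Delta(b),
\label{eq:delta-ratio}
\end{equation}
and $[O_{(i,j)}]_t\leq[O_{(k,s)}]_t$ for $t\leq\tau$. A failure at size $k$ together with a pass at size $s$ has likelihood ratio $\tau$, so $[O_{(k,s)}]_\tau=[cx^k]_\tau$. Also $O_{(i,j)}(b)\geq cb^i\geq cb^k$. For $t>\tau$ we obtain
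\[
[O_{(i,j)}]_t=[O_{(i,j)}]_\tau-(t-\tau)O_{(i,j)}(b)
\leq[cx^k]_\tau-(t-\tau)cb^k=[cx^k]_t .
\]
In every case some test based on $(k,s)$ does at least as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
The left side of \eqref{eq:star} minus the right side has the sign of
\[
F(r)=(h+\ell)(1+r^n)-2r-2h\ell r^{n-1}.
\]
Its coefficients change sign twice, so $F$ has at most two positive roots. We have $F(0)>0$, $F(1)=-2(1-h)(1-\ell)<0$, and $F(r)>0$ for large $r$. Exactly one root therefore lies in $(0,1)$. Comparing the two sides of \eqref{eq:star} gives $F((h+\ell)/2)>0>F(h)$, which locates it.

Let $\xi(x)=(x-1)^2/(1-cx^2)$. The identity $(1-cx)^2=(1-c)(1-cx^2)+c(x-1)^2$ yields
\begin{equation}
\frac{(x-1)^2}{(1-cx)^2}=\frac{\xi(x)}{1-c+c\xi(x)},\qquad
\frac{(1-cx)^2}{1-cx^2}=1-c+c\xi(x).
\label{eq:xi}
\end{equation}
For $\ell<r\leq h$ the first formula shows that $r\leq r_n^*$ if and only if $\xi(a)\geq\xi(b)$. This is \eqref{eq:pair} at $k=2$.

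Assume (a). Then the hypothesis of Lemma~\ref{lem:transfer} on $r$ holds for every $k\geq2$. Each move from $(i,j)$ to $(i+1,j-1)$ with $n>i\geq j\geq1$ is thus a Blackwell improvement, which gives (b).

Assume (b), and let $G_w$ be the fixed plan in (c). It majorizes every fixed plan of total size $w$. By induction on $w$ and \eqref{eq:bellman},
\[
V_w=\max_kT_kD_{G_{w-k}}=\max_kD_{(k,G_{w-k})}\leq D_{G_w}\leq V_w .
\]
This is (c).

Finally let $r>r_n^*$. If $r\leq h$ we have shown that $\xi(a)<\xi(b)$. If $r>h$ the same holds because $b<a<1$ and $\xi$ decreases strictly on $(0,1)$. The second formula in \eqref{eq:xi} then gives $2\psi(1)>\psi(2)$. Two failures at size one have a lower likelihood ratio than either verdict at size two, so (c) fails at $w=2$.
\end{proof}

The proof of Proposition~\ref{prop:sequential} uses two further lemmas. The first bounds what one additional task can do for a more demanding buyer.

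\begin{lemma}\label{lem:one-task}
If $\ell<r<h$, then $V_w(Rt)\leq aV_{w-1}(t)$ for all $w\geq1$ and $t>0$.
\end{lemma}

\begin{proof}
Let $1\leq k\leq\min\{n,w\}$. We have $1-ca^k\leq a(1-ca^{k-1})$ and $Re^{\psi(k)}\geq e^{\psi(k-1)}$. Since $V_{w-k}$ is nonnegative and nonincreasing,
\begin{align*}
(T_kV_{w-k})(Rt)
&\leq a\Bigl[ca^{k-1}V_{w-k}(tR^{-(k-1)})+(1-ca^{k-1})V_{w-k}(te^{\psi(k-1)})\Bigr]\\
&=a\,(T_{k-1}V_{w-k})(t)\leq aV_{w-1}(t).
\end{align*}
Now maximize over $k$.
\end{proof}

The second lemma is where the two cutoffs are used together.

\begin{lemma}\label{lem:any-pass}
Suppose $\ell<r\leq\min\{\widehat r_n,\widetilde r_n\}$. Let $s\in\{1,\ldots,n-1\}$, and let $\lambda$ be a fixed plan whose sizes all exceed $s$ and total $n+s$. Then $[O_\lambda]_t\leq D_{(n,s)}(t)$ for every $t\leq R^sd$.
\end{lemma}

\begin{proof}
Put
\[
\omega_\lambda(x)=\frac{\prod_v(1-cx^{\lambda_v})}{1-cx^n}.
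\]
Since $b<1$, we have $0<\omega_\lambda(b)\leq1$. We will prove that
\begin{align}
\sum_v\psi(\lambda_v)&\leq\psi(n)+\psi(s),\label{eq:A}\\
1-\omega_\lambda(a)&\leq R^s\,[1-\omega_\lambda(b)].\label{eq:B}
\end{align}
These inequalities suffice. Indeed, with $t=\theta d$,
\[
[O_\lambda]_t=1-t+(1-h^n)\bigl[\theta\,\omega_\lambda(b)-\omega_\lambda(a)\bigr].
\]
By \eqref{eq:A} the bracket is nonpositive for $\theta\leq e^{-\psi(s)}$, and there $[O_\lambda]_t\leq1-t\leq D_{(n,s)}(t)$. For the plan $(n,s)$ we have $\omega_{(n,s)}=1-cx^s$, and both \eqref{eq:A} and \eqref{eq:B} are equalities. Hence $[O_\lambda]_t\leq[O_{(n,s)}]_t$ at $\theta=e^{-\psi(s)}$ and at $\theta=R^s$. Both sides are affine in $\theta$, so the inequality holds between these points.

We prove \eqref{eq:A} and \eqref{eq:B} by induction on the number $L\geq2$ of projects. If $L=2$, both sizes are below $n$. Equations \eqref{eq:delta} and \eqref{eq:delta-ratio} apply with $k=n$ because $r\leq\widetilde r_n$. They give $\omega_\lambda=\omega_{(n,s)}+\delta$, where $\delta=\Delta/(1-cx^n)$ satisfies $\delta(a)\geq R^s\delta(b)\geq0$. This implies \eqref{eq:B}. It also implies $\omega_\lambda(a)\geq e^{-\psi(s)}\omega_\lambda(b)$, which is \eqref{eq:A}.

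Now let $L\geq3$. Choose a project of the largest size $i$ and a different project of the smallest size $k\geq s+1$. A third project has size above $s$, so $i+k<n$. Let $\lambda'$ be obtained by merging the two chosen projects into one of size $i+k$. The induction hypothesis applies to $\lambda'$.

\smallskip
\emph{Inequality \eqref{eq:A}.} If $\psi(i)+\psi(k)\leq\psi(i+k)$, it follows from the inequality for $\lambda'$. Otherwise $\eta(i+k)<\max\{\eta(i),\eta(k)\}$. Convexity gives $\eta(i)\leq\max\{\eta(k),\eta(i+k)\}$, so we must have $\eta(i+k)<\eta(k)$. By convexity again, $\eta(u)\geq\eta(k)$ for $u\leq k$. Hence $\psi(k)\leq\psi(k-s)+\psi(s)$. After $k$ is replaced by $k-s$ the sizes total $n$, and \eqref{eq:linear} gives \eqref{eq:A}.

\smallskip
\emph{Inequality \eqref{eq:B}, first case.} Put $M=i+k-s$, and suppose that
\begin{equation}
\psi(i-s)+\psi(k-s)\leq\psi(M).
\label{eq:merge}
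\end{equation}
Define
\[
\chi(x)=\frac{(1-cx^i)(1-cx^k)}{1-cx^{i+k}},\qquad
\chi_0(x)=\frac{(1-cx^{i-s})(1-cx^{k-s})}{1-cx^M}.
\]
Then $\omega_\lambda=\omega_{\lambda'}\chi$ and $0<\chi(b)\leq1$, and \eqref{eq:merge} says that $\chi_0(a)\geq\chi_0(b)$. Clearing denominators verifies the identity
\[
[1-\chi_0(x)]-x^{-s}[1-\chi(x)]
=\frac{c^2x^{M-s}(x^s-1)(x^i-1)(x^k-1)}{(1-cx^M)(1-cx^{i+k})}.
\]
The right side is positive at $a$ and negative at $b$. Therefore
\[
a^{-s}[1-\chi(a)]\leq1-\chi_0(a)\leq1-\chi_0(b)\leq b^{-s}[1-\chi(b)].
\]
Write $y=1-\chi(b)$ and $z=1-\omega_{\lambda'}(b)$, both in $[0,1]$. The last display gives $\chi(a)\geq1-R^sy$, and the induction hypothesis gives $\omega_{\lambda'}(a)\geq1-R^sz$. Both left sides are positive, so
\[
\omega_\lambda(a)\geq(1-R^sy)_+(1-R^sz)_+\geq1-R^s(y+z-yz)=1-R^s[1-\omega_\lambda(b)].
\]
If both positive parts are nonzero, the second inequality follows from $R^{2s}\geq R^s$. Otherwise it holds because $y+z-yz\geq\max\{y,z\}\geq R^{-s}$. This proves \eqref{eq:B}.

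\smallskip
\emph{Inequality \eqref{eq:B}, second case.} Suppose \eqref{eq:merge} fails. Define $\gamma$ by $\eta(M)=\eta(1)-\gamma(M-1)$. The convex function $\eta$ lies below its chord, so
\begin{equation}
\psi(u)\leq u\psi(1)-\gamma u(u-1)\qquad(1\leq u\leq M),
\label{eq:chord}
\end{equation}
with equality at $u=M$. Substituting \eqref{eq:chord} into $\psi(M)<\psi(i-s)+\psi(k-s)$ gives
\begin{align*}
s\psi(1)&<\gamma\bigl[M(M-1)-(i-s)(i-s-1)-(k-s)(k-s-1)\bigr]\\
&=\gamma\,(2ik-s^2-s).
\end{align*}
Since $0<2ik-s^2-s\leq2ik-2$, we have $\gamma>0$ and $s\psi(1)<\gamma(2ik-2)$. Besides the chosen largest project there are at least two of size $k$ or more. Thus
\begin{align*}
\sum_v\lambda_v(\lambda_v-1)&\geq i(i-1)+2k(k-1)\\
&=2ik-2+(i-k)(i-k-1)+(k-1)(k-2)\geq2ik-2 .
\end{align*}
Every size is at most $i<M$, so we may sum \eqref{eq:chord} over the projects:
\[
\sum_v\psi(\lambda_v)\leq(n+s)\psi(1)-\gamma(2ik-2)<n\psi(1)\leq\psi(n).
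\]
The last step uses $r\leq\widehat r_n$. Hence $\omega_\lambda(a)\geq\omega_\lambda(b)$. Together with $\omega_\lambda(b)\leq1$, this gives \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sequential}]
\emph{Necessity.} If $r>\widehat r_n$, then $mn$ failures at size one have likelihood ratio $e^{-mn\psi(1)}<d^m$. No report of $\B^m$ has so low a ratio, and dominance fails for every $m\geq1$.

If $\widetilde r_n<r\leq\widehat r_n$, then $\ell<r<h$ and the gain \eqref{eq:gain} is positive. This settles $m=2$. For $m>2$ take the threshold $R^{(m-1)n}d$ and begin with $m-2$ bundled projects. If all pass, the threshold for the remaining evidence is $R^nd$, and we continue with the two-stage plan. Otherwise we continue with $\B^2$. This plan improves on $\B^m$ by at least $h^{(m-2)n}$ times \eqref{eq:gain}.

\smallskip
\emph{Sufficiency.} For $r\leq\ell$ all three parts follow from Proposition~\ref{prop:transfer}(c). Let $\ell<r\leq\widehat r_n$. By \eqref{eq:linear}, all likelihood ratios at workload $n$ lie in $[d,R^n]$. Both $V_n$ and $T_nV_0$ therefore equal $(1-t)_+$ outside $(d,R^n)$. On that interval $V_n$ is convex and $T_nV_0$ is affine, so $V_n\leq T_nV_0$. This proves (a).

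Suppose also that $r\leq\widetilde r_n$. We show by induction on $s\geq0$ that
\begin{equation}
V_{n+s}=T_nV_s .
\label{eq:main}
\end{equation}
This is (c), and iterating it gives $V_{mn}=T_n^mV_0=D_{\B^m}$, which is (b). By \eqref{eq:bellman} only the inequality $V_{n+s}\leq T_nV_s$ needs proof. Part (a) is the case $s=0$.

Let $s\geq1$. For a first project of size $k\leq s$, the induction hypothesis gives
\begin{equation}
T_kV_{n+s-k}=T_kT_nV_{s-k}=T_nT_kV_{s-k}\leq T_nV_s .
\label{eq:small}
\end{equation}
This completes the step if $s\geq n$. Assume $s<n$ and put $\tau=R^sd$.

\smallskip
\emph{Thresholds $t\leq\tau$.} Take a plan that attains $V_{n+s}(t)$ and uses the whole workload after every history. Let $\lambda=(\lambda_1,\ldots,\lambda_L)$ list the sizes it chooses when every project fails. If a project of size above $s$ passes, the other projects in that history have total size below $n$. By \eqref{eq:linear} the final likelihood ratio then exceeds $R^sd\geq t$, and the buyer renews whatever else she observes.

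If every $\lambda_v$ exceeds $s$, she thus renews after any pass. Her value is $\max\{[O_\lambda]_t,1-t\}$. By Lemma~\ref{lem:any-pass} this is at most $D_{(n,s)}(t)\leq(T_nV_s)(t)$.

Otherwise let $v$ be the first index with $\lambda_v\leq s$. Her test renews if any of the first $v-1$ projects passes. If all of them fail, it orders size $\lambda_v$ and continues. She obtains the same renewal probabilities by ordering size $\lambda_v$ first, then sizes $\lambda_1,\ldots,\lambda_{v-1}$, and applying the same rule and continuation. The reordered plan respects the workload and starts with a size of at most $s$. By \eqref{eq:small} its value is at most $(T_nV_s)(t)$.

We have proved \eqref{eq:main} for $t\leq\tau$. Since $V_s(R^s)=0$ and $V_s(u)=1-u$ for $u\leq d$, it gives in particular
\begin{equation}
V_{n+s}(\tau)=h^nV_s(\tau R^{-n})+(1-h^n)V_s(R^s)=h^n-\tau\ell^n .
\label{eq:anchor}
\end{equation}

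\smallskip
\emph{Thresholds $t>\tau$.} By \eqref{eq:small} we need only consider a first project of size $k>s$. The remaining workload is $j=n+s-k$, and $s\leq j<n$. If $V_j(te^{\psi(k)})=0$, then $n-k$ applications of Lemma~\ref{lem:one-task} give
\[
(T_kV_j)(t)=ca^kV_j(tR^{-k})\leq ca^nV_s(tR^{-n})\leq(T_nV_s)(t).
\]

If instead $V_j(te^{\psi(k)})>0$, both continuation thresholds $tR^{-k}$ and $te^{\psi(k)}$ are below $R^j$. Let $f$ be an optimal test with workload $j$ at any threshold $u<R^j$. It satisfies $f(a)\leq R^jf(b)$ and does at least as well as following one project of size $j$. Thus
\[
(R^j-u)f(b)\geq[f]_u\geq[cx^j]_u=(R^j-u)\,cb^j,
\]
and $f(b)\geq cb^j\geq cb^n=\ell^n$. Let $g$ be the test that starts with size $k$ and continues optimally. The bound applies after both verdicts, so $g(b)\geq\ell^n$. Using \eqref{eq:anchor},
\[
(T_kV_j)(t)=[g]_\tau-(t-\tau)g(b)\leq h^n-\tau\ell^n-(t-\tau)\ell^n=h^n-t\ell^n .
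\]
The last expression is the value of following one bundled verdict, which is at most $(T_nV_s)(t)$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Proposition~\ref{prop:transfer} covers $r\leq\ell$, so let $\ell<r<h$. Because $a^u/u$ is convex in $u>0$,
\[
\kappa_n:=\max_{1\leq u\leq n-1}\frac{na^{u-n}}{u}
=\max\left\{na^{1-n},\frac{n}{(n-1)a}\right\}\longrightarrow\frac1a<1 .
\]
Also $\widehat r_n\to h$ and $d_n^{\,n}\to1$. Choose $n_0$ so that for all $n\geq n_0$,
\begin{equation}
r\leq\widehat r_n,\qquad a^n\geq2,\qquad Rd_n^{\,n}>1,\qquad
\kappa_n+r^n\leq(1-h^n)^n(1-R^{-n}).
\label{eq:large}
\end{equation}

Take a fixed plan $\lambda$. Adding projects if necessary, assume that its sizes total $mn$. Split it into as many nonempty groups as possible with totals divisible by $n$. It is enough to compare each group with the corresponding number of bundled projects. We may thus assume that no proper nonempty subset of the $L$ projects has a total divisible by $n$. The $L$ partial sums $0,\lambda_1,\ldots,\lambda_1+\cdots+\lambda_{L-1}$ are then distinct modulo $n$, so $L\leq n$. If $m=1$, Proposition~\ref{prop:sequential}(a) applies. If $m\geq2$, no project is bundled, and $m<L\leq n$.

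The likelihood ratios of $\B^m$ are $t_j=R^{jn}d^{m-j}$ for $j=0,\ldots,m$. By \eqref{eq:linear} those of $\lambda$ lie in $[t_0,t_m]$, so $D_\lambda$ and $D_{\B^m}$ agree outside $(t_0,t_m)$. Between consecutive $t_j$ the first function is convex and the second affine. It remains to compare them at $t_j$ for $1\leq j\leq m-1$. Put
\[
S=\sum_{i=j+1}^m\binom mih^{in}.
\]
Since $t_j/t_i\leq R^{-n}$ for $i>j$,
\begin{equation}
D_{\B^m}(t_j)=\sum_{i=j+1}^m\binom mih^{in}(1-h^n)^{m-i}\Bigl(1-\frac{t_j}{t_i}\Bigr)
\geq(1-h^n)^n(1-R^{-n})S .
\label{eq:lower}
\end{equation}

Let $X$ be the total size of the projects in $\lambda$ that pass. The value $X=jn$ cannot occur. If $X<jn$, the likelihood ratio is at most $R^{jn-1}$, which is below $t_j$ by \eqref{eq:large}. Hence $D_\lambda(t_j)\leq\Pr(X>jn\mid h)$.

Let $\E_0$ denote expectation when all projects pass independently with probability $c$. As $1-ca^k\leq1-c$, the probability of a report under $h$ is at most $a^X$ times its probability under this law. Let $\phi$ interpolate linearly between the values $\phi(in)=0$ for integers $i\leq j$ and $\phi(in)=a^{in}$ for integers $i>j$. It is convex because $a^n\geq2$. If $jn<X<mn$, then $X=in+u$ with $i\geq j$ and $1\leq u\leq n-1$. Therefore $\phi(X)\geq(u/n)a^{(i+1)n}$ and $a^X\leq\kappa_n\phi(X)$. The event $X=mn$ has probability $c^La^{mn}\leq c\,h^{mn}\leq cS$ under $h$. It follows that
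\[
D_\lambda(t_j)\leq\kappa_n\E_0[\phi(X)]+cS .
\]

The next step is the familiar comparison of weighted sums of identically distributed variables \citep{MarshallProschan1965}. The expectation $\E_0[\phi(X)]$ is a convex function of $\lambda$ on the polytope $\{\lambda\in[0,n]^L:\sum_v\lambda_v=mn\}$. Each vertex has $m$ coordinates equal to $n$ and the rest zero. Thus
\[
\E_0[\phi(X)]\leq\sum_{i=j+1}^m\binom mic^i(1-c)^{m-i}a^{in}\leq S .
\]
We conclude that $D_\lambda(t_j)\leq(\kappa_n+r^n)S$. By \eqref{eq:large} and \eqref{eq:lower} this is at most $D_{\B^m}(t_j)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cutoffs}]
At $r=r_n^*$ the plan $\B^2$ dominates every plan with workload $2n$, by Proposition~\ref{prop:transfer}. Proposition~\ref{prop:sequential}(b) then gives $r_n^*\leq\min\{\widehat r_n,\widetilde r_n\}$. Formula \eqref{eq:tilde} shows that $\widetilde r_n\to(h+\ell)/2$, and $r_n^*$ lies between $(h+\ell)/2$ and $\widetilde r_n$. For $(h+\ell)/2<r<h$ and large $n$, Proposition~\ref{prop:fixed} applies and $r>\widetilde r_n$. At some threshold, therefore, some plan does strictly better than $\B^m$ and hence than every fixed plan.
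\end{proof}

\begin{proof}[The order of the cutoffs at $n=3$]
Expansion gives
\[
\frac{(1-cx)^3}{1-cx^3}=(1-c)^2+c\,\frac{(x-1)^2}{1-cx^3}\,\bigl[2-c+(1-2c)x\bigr].
\]
At $r=\widetilde r_3$ the fraction on the right takes the same positive value at $a$ and $b$. If $\ell^3\geq1/2$, then $c>1/2$, so the left side is smaller at $a$ than at $b$. This says that $3\psi(1)>\psi(3)$, or $\widetilde r_3>\widehat r_3$.
\end{proof}

\end{document}
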